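# An Entropy Threshold for Subspace-based Representations in Nonlinear Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that depend on a common subspace can pool their data to learn it. For Gaussian inputs, the method of moments finds this subspace under any Lipschitz task nonlinearity, and similar behavior has been expected for other inputs. This work determines how far that expectation holds for a random $r$-dimensional subspace of $\mathbb R^d$. When the input coordinates are i.i.d. on a finite alphabet with entropy $H$, there is a sharp threshold at $r=2Hd/\log d$. Below it, the bias of the first moment is $O(\sqrt{r/d})$ simultaneously for all bounded Lipschitz tasks, and the method of moments recovers the subspace. Above it, the bias is of constant order, and no estimator recovers the subspace from polynomially many samples. The positive result extends to every bounded coordinate distribution.

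## 1. Introduction

Meta-learning uses many small datasets to build a representation on which a later task is cheap to learn. For linear tasks, a shared subspace can be read from a moment matrix [2, 3]. Gulluk, Sun, Oymak and Fazel [1] extended this to tasks that are unknown Lipschitz functions of the shared features. Their proof needs Gaussian inputs, and they suggest that universality should carry it to other distributions. Later work sharpened the rates [4, 5] and used higher moments [6], but these guarantees for nonlinear tasks also assume Gaussian inputs.

For other inputs, the label-input correlation of a nonlinear task can leave the subspace. More data does not remove this bias. The classical remedy, due to Hall and Li [7], is that the input has a nearly linear conditional mean given most low-dimensional projections. The quantitative version of Steinberger and Leeb [8] requires a Lebesgue density and rank $r=o(\log d)$. Stein's method controls the bias at rank one [9], and Wasserstein central limit bounds such as [10] are informative only for $r$ below $\sqrt d$.

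For discrete inputs, the Hall–Li property is false. One generic linear measurement of $x\in\{\pm1\}^d$ determines $x$, so every task is a function of that measurement. Only the Lipschitz condition gives the model any content. This raises the following question.

*How large can the representation be before Lipschitz tasks can exploit the discreteness of the input?*

We give the answer with its exact constant.

- **Universality below an entropy threshold.** For $\log d\le r\le(2H-\delta)d/\log d$, the worst-case bias is $O(\sqrt{r/d})$. This order is attained for every skewed coordinate distribution. Guarantees for the estimator of [1] and for few-shot learning follow.
- **Impossibility above it.** For $r\ge(2H+\delta)d/\log d$, every bounded function with small coordinate differences is a Lipschitz function of the features, outside an exponentially small set. The representation then cannot be recovered.

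For fair bits the threshold is $2d/\log_2d$, the number familiar from coin weighing [11]. Our impossibility proof is a counting argument of that type; see also the all-or-nothing transition in [12].

The main work is the positive result. We approximate the conditional mean of the input with the Thouless–Anderson–Palmer (TAP) free energy of a linear model [13, 14]. We then apply a second moment method around that approximation, an idea from [15, 16]. Here the error summed over all $d$ coordinates must vanish, with nearly noiseless observations and all the way to the threshold.

## 2. Problem Formulation

Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|$ is the operator norm.

**Assumption 1.** The input $x\in\mathbb R^d$ has law $\mu=\mu_0^{\otimes d}$, where $\mu_0$ is a fixed distribution with bounded support, mean $0$ and variance $1$. Its Shannon entropy is $H$, with $H=\infty$ if $\mu_0$ is not purely atomic.

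**Definition 2.1 (Meta-training data).** The representation $W\in\mathbb R^{r\times d}$ is uniformly distributed subject to $WW^\top=I$, and $Q=I-W^\top W$. Let $\mathcal F$ be the set of 1-Lipschitz functions $\mathbb R^r\to[-1,1]$. Tasks $f^1,\dots,f^k\in\mathcal F$ may be chosen after seeing $W$. Task $j$ provides an even number $N$ of independent samples $(x,y)$ with $|y|\le1$ and $E[y\mid x]=f^j(Wx)$.

**Definition 2.2 (Moment estimator [1]).** Let $a_j,b_j$ be the averages of $yx$ over the two halves of task $j$. Put
$$\hat M=\frac1{2k}\sum_j(a_jb_j^\top+b_ja_j^\top),\qquad M=\frac1k\sum_jh^jh^{j\top},\qquad h^j=E_x[f^j(Wx)x].$$
The estimate $\hat U\in\mathbb R^{d\times r}$ consists of the top $r$ eigenvectors of $\hat M$. Its error is $\operatorname{err}(\hat U)=\|Q\hat U\|_F/\sqrt r\in[0,1]$. The tasks are *$\kappa$-diverse* if $WMW^\top\succeq(\kappa/r)I$.

Since $\operatorname{tr}M\le1$, constant $\kappa\in(0,1]$ is the well-conditioned case.

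**Definition 2.3 (Worst-case bias).**
$$\operatorname{bias}(W)=\sup_{f\in\mathcal F}\big|Q\,E_x[f(Wx)x]\big|.$$

For Gaussian inputs the bias is zero, which is the basis of [1]. Throughout, $d$ is large, and the constants $c,C>0$ depend only on $\mu_0$ and the fixed number $\alpha$ below.

## 3. Main Results

Theorems 3.1 and 3.2 describe the bias on the two sides of the threshold. Theorem 3.3 turns them into statements about subspace recovery, and Theorem 3.4 treats the new task. The proofs are in the appendices.

### 3.1 Results on Meta-training

**Theorem 3.1 (Below the threshold).** Fix $0<\alpha<2H$ and let $\log d\le r\le\alpha d/\log d$. Then
$$E\operatorname{bias}(W)\le C\sqrt{r/d}.$$
If $Ex_1^3\ne0$, then also $E\operatorname{bias}(W)\ge c\sqrt{r/d}$.

The supremum over tasks is inside the expectation, so a typical representation is good for all tasks at once.

**Theorem 3.2 (Above the threshold).** Let $\mu_0$ have finite support. Fix $\alpha>2H$ and let $\alpha d/\log d\le r=o(d)$. There is a set $\mathcal X=\mathcal X(W)$ with $E\mu(\mathcal X^c)\le e^{-cr}$ and the following property.

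Let $\phi:\operatorname{supp}\mu\to[-1,1]$ change by at most $\log^{-2}d$ when one coordinate changes. Then some $f\in\mathcal F$ satisfies $f(Wx)=\phi(x)$ on $\mathcal X$. Consequently,
$$E\operatorname{bias}(W)\ge\sqrt{2/\pi}-o(1).$$

Thus tasks unrelated to $W$ satisfy the model. The next theorem shows that the threshold governs every estimator.

**Theorem 3.3 (Subspace recovery).**

(a) In the setting of Theorem 3.1, the moment estimator satisfies
$$E\big[\operatorname{err}(\hat U)\,1\{\text{tasks are }\kappa\text{-diverse}\}\big]\le C\sqrt{\frac r{\kappa d}}+\frac{Cr}{\kappa}\sqrt{\frac d{kN}}\,\log^2(kd).$$

(b) In the setting of Theorem 3.2, fix an integer $T\ge2$ and let $k$ be a multiple of $Tr$. There is a random choice of binary classification tasks, $(c/T)$-diverse with probability $1-o(1)$, such that every estimator $\tilde U\in\mathbb R^{d\times r}$ with orthonormal columns has
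$$E\operatorname{err}(\tilde U)^2\ge1-1/T-o(1)\qquad\text{whenever }kN\le e^{cr}.$$

### 3.2 Results on Few-shot Learning

Consider a new generalized linear task with parameter $\theta^*\in\mathbb R^r$. Write $\mathcal L(\theta;U)=E\operatorname{loss}(\theta^\top U^\top x,y)$, where the loss is $L$-Lipschitz in its first argument.

**Theorem 3.4.** Let $\theta^*$ be uniform on the unit sphere and independent of meta-training. Then
$$E_{\theta^*}\Big[\min_{|\theta|\le1}\mathcal L(\theta;\hat U)-\mathcal L(\theta^*;W^\top)\Big]\le L\operatorname{err}(\hat U).$$

With enough diverse tasks, non-Gaussian inputs therefore cost $O(L\sqrt{r/d})$ in population risk anywhere in the range of Theorem 3.1.

We do not determine the behavior at $\alpha=2H$, or the exact order of the bias when $Ex_1^3=0$.

## Appendix A. Proof of Theorem 3.1

Put $\epsilon=r/d$ and $n=r-1$. Realize $W=(GG^\top)^{-1/2}G$, where $G\in\mathbb R^{r\times d}$ has independent $\mathcal N(0,1/d)$ entries. Let $\varphi$ denote the $\mathcal N(0,I/d)$ density in any dimension, and set
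$$Z=Gx+\zeta,\qquad\zeta\sim\mathcal N(0,I_r/d)\text{ independent}.$$
Given $x$, the vector $Z$ is centered Gaussian with bounded covariance. Fix a constant $R$ such that the ball $\mathcal B=\{|z|\le R\sqrt r\}$ has $P(Z\notin\mathcal B)\le e^{-r}\le1/d$.

The noise changes a Lipschitz task by only $O(\sqrt\epsilon)$. We will approximate $E[x\mid G,Z]$ by a function $m(Z)$ such that $Qm$ is $O(\sqrt\epsilon)$-Lipschitz. We will also compare the law of $Z$ with a strongly log-concave one, and finish with a Poincaré inequality.

### A.1 Typical inputs and regular directions

Fix $H'$ with $\alpha/2<H'<H$.

**Lemma A.1.** There are a constant $\delta\in(0,1)$ and a set $\mathcal T$ with $\mu(\mathcal T^c)\le e^{-cd}$ such that:

- $\big||x|^2/d-1\big|\le\delta^2/10$ on $\mathcal T$;
- every ball of radius $\delta\sqrt d$ meets $\mathcal T$ in $\mu$-measure at most $e^{-H'd}$.

*Proof.* Choose $\eta>0$ and a finite partition of $\mathbb R$ into intervals with entropy above $H'+2\eta$, whose endpoints are not atoms. It divides $\mathbb R^d$ into product cells. Choose $\eta'$ so that at most $e^{\eta d}$ cells differ from a given one in at most $2\eta'd$ coordinates. Choose $\tau$ so that the $\tau$-neighborhood of the endpoints has mass below $\eta'/2$, and then $\delta$ with $4\delta^2/\tau^2\le\eta'$.

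Let $\mathcal T$ consist of the points that satisfy the norm condition, lie in a cell of mass at most $e^{-(H'+\eta)d}$, and have at most $\eta'd$ coordinates in that neighborhood. Hoeffding's inequality bounds $\mu(\mathcal T^c)$. The cells of two points of $\mathcal T$ within distance $2\delta\sqrt d$ differ in at most $2\eta'd$ coordinates, which gives the last claim. ∎

Let $\rho(s)=1-|Ee^{\mathrm isx_1}|^2=2E\sin^2(s(x_1-x_2)/2)$. Then $\sqrt\rho$ is 1-Lipschitz, $\rho(s)\le\min(1,s^2)$, and $\rho(s)\sim s^2$ at zero. Write $s_*=\min(s^2,d)$. Call $g\in\mathbb R^d$ *regular* if
$$\big||g|-1\big|\le3\sqrt\epsilon,\qquad\sum_i\min(g_i^2,rg_i^4)\le C\epsilon,\qquad\sum_i\rho(sg_i)\ge cs_*\ \text{ for }|s|\le\sqrt d\log d.$$

Suppose that $g,g'$ satisfy the first two conditions and $u=ag'$ with $|a|\le2R\sqrt r$. Then
$$\sum_ig_i^4\le C\epsilon,\qquad\sum_i|g_i|^3\le C\sqrt\epsilon,\qquad\sum_ig_i^2\min(1,u_i^2)\le C\epsilon.\tag{1}$$
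For the first bound, split according to whether $rg_i^2\le1$. The second follows by Cauchy–Schwarz. For the third, replace both $|g_i|$ and $|g_i'|$ by their maximum.

**Lemma A.2.** Let $\mathcal G$ be the event that $G^\top\theta$ is regular for every unit $\theta$. For suitable constants, $P(\mathcal G^c)\le C/d$.

*Proof.* The first condition is the standard bound on the singular values of a Gaussian matrix.

For the second, let $\psi(a)=a^2$ for $|a|\le1$ and $\psi(a)=2|a|-1$ otherwise. It suffices to bound $\sum_iX_i$ by $Cr$, where $X_i=\psi(\sqrt r(G^\top\theta)_i)^2/\epsilon$. This sum is convex in $\theta$, and the unit ball lies in the convex hull of $5^r$ points of norm $2$. At each such point, $X_i\le C\min(\eta_i^2,\epsilon\eta_i^4)$ for independent standard normals $\eta_i$. Hence $Ee^{cX_i}\le1+C\epsilon$, and the sum exceeds $C'r$ with probability at most $e^{-3r}$. Take a union bound.

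For the third, the range $|s|\le1$ follows from $\max_i|g_i|=o(1)$. For fixed $\theta\ne0$, put $t=\min(|\theta|^2,d)$. The independent variables $\rho((G^\top\theta)_i)$ have mean
$$E\big[1-e^{-|\theta|^2(x_1-x_2)^2/2d}\big]\ge ct/d$$
and second moment at most $3(t/d)^2$. By the Paley–Zygmund and Chernoff inequalities, their sum is at least $ct$ except with probability $e^{-cd}$.

The square root of this sum is 2-Lipschitz in $\theta$ when $\|G\|\le2$. Cover each dyadic shell of $1\le|\theta|\le\sqrt d\log d$ with mesh $c'\sqrt t$. These nets have $(C\log d)^{r+1}=e^{o(d)}$ points in total, so a union bound applies. ∎

### A.2 The TAP approximation

For a scalar $u$ and small $b\ge0$, consider the law proportional to $e^{ux-b(x-m)^2/2}\mu_0(dx)$. Its mean has derivative $bv$ in $m$, where $v$ is its variance. By contraction there is a unique, smooth $m=m(u,b)$ equal to this mean. Let $\Lambda(u,b)$ be the logarithm of the normalizer at this $m$. Differentiation gives
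$$\partial_u\Lambda=m,\qquad\partial_b\Lambda=-v/2,\qquad\partial_um=v/(1-bv).$$
The first derivatives of $m$ and $v$ are bounded, because $\mu_0$ has bounded support. Therefore
$$|m|+|v-1|\le C(\min(1,|u|)+b).$$

Now let $u\in\mathbb R^d$ with $|u|<3R\sqrt r$, and apply this construction to each coordinate. Put $S=1+\sum_iv_i$. For $b\in[n/2d,2n/d]$, both $S$ and $\partial_b(bS)$ equal $(1+o(1))d$. So a unique $b=b(u)$ in this interval solves $bS=n$.

With this $b$, let $\nu$ be the resulting product law and $m=m(u)$ its mean. We have
$$|m|\le C\sqrt r,\qquad d\nu/d\mu\le e^{o(d)}.\tag{2}$$
Define
$$\Gamma(u)=\sum_i\Lambda(u_i,b)-\frac b2+\frac n2\log b.$$
The equation $bS=n$ makes this expression stationary in $b$. Hence $\nabla\Gamma=m$ and
$$\Sigma:=\nabla^2\Gamma=\operatorname{diag}\Big(\frac{v_i}{1-bv_i}\Big)+\frac{\partial_bm\,\partial_bm^\top}{n/(2b^2)-\sum_i\partial_b^2\Lambda(u_i,b)}.$$
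The last term is positive semidefinite with norm $O(\epsilon)$. Thus $0\prec\Sigma\preceq CI$ and $\operatorname{tr}\Sigma=(1+o(1))d$.

We parametrize the observation by $\lambda\in\mathbb R^r$:
$$u=G^\top\lambda,\qquad z(\lambda)=Gm(u),\qquad J=\det(G\Sigma G^\top),\qquad q=\Big(\frac{ed}{2\pi n}\Big)^{n/2}e^{\Gamma(u)-u^\top m}.$$
For almost every $G$, the map $z(\lambda)$ is the gradient of a strictly convex function on the convex set $\{|G^\top\lambda|<3R\sqrt r\}$. It is therefore injective there, with Jacobian $J$.

**Lemma A.3.** On $\mathcal G$, the image of $\{|\lambda|\le2R\sqrt r\}$ contains $\mathcal B$. Regard $m$ and $q$ as functions of $z\in\mathcal B$. For a unit vector $a\in\ker G$, let $c_a$ be the $q$-weighted average of $a^\top m$ over $\mathcal B$. Then
$$\int_{\mathcal B}(a^\top m-c_a)^2q\,dz\le C\epsilon\int_{\mathcal B}q\,dz.$$

*Proof.* The last bound in (1) gives $\|(\Sigma-I)G^\top\|\le C\sqrt\epsilon$, so $G\Sigma G^\top=I+O(\sqrt\epsilon)$. Also $|z(0)|\le Cb\sqrt d=o(\sqrt r)$. The contraction principle gives the claim about the image.

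As a function of $z$, $-\log q$ has gradient $\lambda$ and Hessian $(G\Sigma G^\top)^{-1}\succeq I/2$. Since $Ga=0$, the gradient of $a^\top m$ is $(G\Sigma G^\top)^{-1}G(\Sigma-I)a$, which has norm $O(\sqrt\epsilon)$. The Brascamp–Lieb inequality on $\mathcal B$ gives $\operatorname{Var}_q(F)\le2E_q|\nabla F|^2$, and the result follows. ∎

### A.3 Conditional moment estimates

Fix $0<|\lambda|\le2R\sqrt r$. Rotate $\mathbb R^r$ so that $\lambda$ lies on the first axis. The first row of $G$ is then $g=G^\top\lambda/|\lambda|$. The other $n$ rows form an independent Gaussian matrix $G'$. The quantities $u=|\lambda|g$, $m$, $\nu$, $\Sigma$ and $q$ depend on $g$ alone. **In this subsection $g$ is fixed and regular.**

Write
$$\xi=x-m,\qquad A=\sum_i(\xi_i^2-v_i),\qquad\omega=\varphi(g^\top\xi)e^{-|\lambda|g^\top\xi}\le C\sqrt d,$$
$$\ell=1_{\mathcal T}(x)\,\omega\,e^{bA/2}(2\pi S/d)^{n/2}\varphi(G'\xi),\qquad L_0=E_\nu\ell,\qquad L_1=E_\nu[\ell\xi].$$
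Change measure from $\mu$ to $\nu$ and use $b|\xi|^2=bA+n-b$. At $z=z(\lambda)$ this gives
$$E_\mu[1_{\mathcal T}\varphi(z-Gx)]=qL_0,\qquad E_\mu[1_{\mathcal T}\,(x-m)\varphi(z-Gx)]=qL_1.\tag{3}$$

Primes on $\xi,A,\omega$ denote an independent copy under $\nu$. Put
$$K_t=\exp\big(t(A^2+A'^2)/4+t(\xi^\top\xi')^2/2\big).$$

**Lemma A.4.** There is a constant $c_0>0$ such that, for $0\le t\le t_0:=c_0/d$,
$$E\omega\ge c,\qquad E[\omega\omega'K_t]\le C,\qquad E[\omega\omega'K_t\,\xi^\top\xi']\le C(\epsilon+dt).$$

*Proof.* Fourier inversion gives
$$\omega=\int\hat\omega(s)e^{\mathrm isg^\top\xi}ds,\qquad2\pi\hat\omega(s)=e^{(|\lambda|+\mathrm is)^2/2d}.$$
Thus $|\hat\omega(s)|\le e^{-s^2/2d}$ and $|2\pi\hat\omega(s)-1|\le C\epsilon(1+s^2)$. The integral of $|\hat\omega|$ over $|s|>\sqrt d\log d$ is at most $d^{-10}$.

*Step 1: the first two moments.* Put $\rho_i=\rho(sg_i)1\{|u_i|\le1\}$. When $|u_i|\le1$, the $i$th factor of $\nu$ has density at least $c$ with respect to $\mu_0$. Hence, for every $i$,
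$$|Ee^{\mathrm isg_i\xi_i}|^2\le1-c\rho_i,\qquad v_is^2g_i^2\ge c\rho_i.$$
There are at most $Cr$ indices with $|u_i|>1$. By (1), they contribute at most $C\epsilon s_*$ to $\sum_i\rho(sg_i)$. So $\sum_i\rho_i\ge cs_*$ for $|s|\le\sqrt d\log d$.

Taylor's formula gives
$$Ee^{\mathrm isg_i\xi_i}=e^{-v_is^2g_i^2/2}+O(|sg_i|^3),\qquad E[\xi_ie^{\mathrm isg_i\xi_i}]=\mathrm isg_iv_iEe^{\mathrm isg_i\xi_i}+O(s^2g_i^2).$$
Let $\sigma^2=\sum_iv_ig_i^2=1+o(1)$. Telescope the products and use (1). For $|s|\le\sqrt d\log d$,
$$\big|Ee^{\mathrm isg^\top\xi}-e^{-\sigma^2s^2/2}\big|+\big|E[\xi e^{\mathrm isg^\top\xi}]-\mathrm is(v_ig_i)_i\,e^{-\sigma^2s^2/2}\big|\le C\sqrt\epsilon(1+s^4)e^{-cs_*}.$$
Integrate against $\hat\omega$. The main vector term is odd in $s$, so
$$E\omega=(2\pi)^{-1/2}+o(1),\qquad|E[\omega\xi]|\le C\sqrt\epsilon.\tag{4}$$

*Step 2: all moments.* For complex $\beta$, put $T_l(\beta)=E[\omega e^{\beta A}\xi^{\otimes l}]$. For $\gamma\ge0$ and $\tau=|\beta|+\gamma$, we claim that
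$$\sum_l|T_l(\beta)|^2\frac{\gamma^l}{l!}\le Ce^{Cd\tau^2},\qquad\sum_{l\text{ odd}}|T_l(\beta)|^2\frac{\gamma^l}{l!}\le C\gamma e^{Cd\tau^2}.\tag{5}$$

First replace $\omega$ by $e^{\mathrm isg^\top\xi}$. The full sum becomes
$$E\exp\big(\mathrm isg^\top(\xi-\xi')+\beta A+\bar\beta A'+\gamma\xi^\top\xi'\big)=\prod_ip_i(\gamma),$$
where
$$p_i(\gamma)=\sum_l|\chi_{il}|^2\frac{\gamma^l}{l!},\qquad\chi_{il}=E\big[\xi_i^le^{\mathrm isg_i\xi_i+\beta(\xi_i^2-v_i)}\big].$$
For every $s$, Hoeffding's lemma bounds the full sum by $e^{Cd\tau^2}$. Together with $|\sinh a|\le|a|\cosh a$, it bounds the odd sum by $Cd\gamma e^{Cd\tau^2}$.

Suppose now that $|s|\le\sqrt d\log d$ and $\tau\le1$. Put $w_i=\min(1,|sg_i|)$, so that $\sum_iw_i^2\le2s_*$. Since $\xi_i$ and $\xi_i^2-v_i$ are centered and bounded,
$$|\chi_{i0}|^2\le1-c\rho_i+C\tau w_i+C\tau^2,\qquad|\chi_{i1}|\le C(w_i+\tau),\qquad|\chi_{il}|\le C^{l+1}.$$
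It follows that
$$|p_i(\pm\gamma)|\le e^{-c\rho_i+C\tau w_i+C\tau^2},\qquad0\le p_i(\gamma)-p_i(-\gamma)\le C\gamma(w_i^2+\tau^2).$$

Because $\sum_iw_i\le\sqrt{2ds_*}$, the product of the exponential bounds is at most $Ce^{-cs_*+Cd\tau^2}$, even with one factor omitted. Telescoping $\prod_ip_i(\gamma)-\prod_ip_i(-\gamma)$ bounds the odd sum by
$$C\gamma(s_*+d\tau^2)e^{-cs_*+Cd\tau^2}\le C\gamma e^{-c's_*+C'd\tau^2}.$$
For $\tau>1$, the same two estimates follow from the Hoeffding bounds by enlarging $C$.

The square root of each sum in (5) is a seminorm of the sequence $(T_l)$. Minkowski's inequality in $s$ now proves (5), with the Hoeffding bounds used for $|s|>\sqrt d\log d$.

*Step 3: Gaussian averaging.* Put
$$\bar T_l=E[\omega e^{tA^2/4}\xi^{\otimes l}]=E_\beta T_l(\beta),\qquad\beta\sim\mathcal N(0,t/2).$$
Let $\gamma$ be the absolute value of an independent $\mathcal N(0,t_0)$ variable. Then
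$$\frac{E\gamma^{2j}}{(2j)!}=\frac{E\gamma^{2j+2}}{t_0(2j+1)!}=\frac{(t_0/2)^j}{j!}.$$
Multiply the second bound in (5) by $\gamma/t_0$, and average both bounds over $\beta$ and $\gamma$. For small $c_0$, Jensen's inequality gives
$$\sum_j\frac{(t_0/2)^j}{j!}\big(|\bar T_{2j}|^2+|\bar T_{2j+1}|^2\big)\le C.$$
Expanding $e^{t(\xi^\top\xi')^2/2}$ now yields $E[\omega\omega'K_t]\le C$ and
$$E[\omega\omega'K_t\,\xi^\top\xi']=\sum_j\frac{(t/2)^j}{j!}|\bar T_{2j+1}|^2\le|\bar T_1|^2+Ct/t_0.$$

Finally, letting $\gamma\to0$ in (5) gives $|T_1(\beta)|\le Ce^{Cd|\beta|^2}$ on $\mathbb C$. Cauchy's estimate on circles of radius $d^{-1/2}$ gives
$$|T_1(\beta)-T_1(0)|\le C\sqrt d\,|\beta|e^{Cd|\beta|^2}.$$
With (4), this shows that $|\bar T_1|^2\le C(\epsilon+dt)$. ∎

**Lemma A.5.** $E_{G'}L_0\ge c$, $\;E_{G'}L_0^2\le C$, and $E_{G'}|L_1|^2\le C\epsilon$.

*Proof.* Gaussian integration and $b=n/S$ give
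$$E_{G'}\ell=1_{\mathcal T}\,\omega\,e^{nA/2S}(1+A/S)^{-n/2}\ge1_{\mathcal T}\,\omega.$$
By (2), $\nu(\mathcal T^c)\le e^{-cd}$, so the first claim follows from (4).

For two copies, $E_{G'}[\ell\ell']=1_{\mathcal T\times\mathcal T}\,\omega\omega'K$, where
$$K=\frac{e^{n\operatorname{tr}\Xi/2}}{\det(I+\Xi)^{n/2}},\qquad\Xi=\frac1S\begin{pmatrix}A&\xi^\top\xi'\\\xi^\top\xi'&A'\end{pmatrix}.$$
Here $S(I+\Xi)$ is the identity plus the Gram matrix of $\xi,\xi'$. Thus $I+\Xi\succeq I/S$ and $\|\Xi\|_F\le C$.

Take $t=n/S^2$, so that $dt=O(\epsilon)$ and $K_t=e^{n\|\Xi\|_F^2/4}\le e^{Cn}$. By Lemma A.4, it suffices to prove
$$E\big[\omega\omega'(1+|\xi^\top\xi'|)\,\big|1_{\mathcal T\times\mathcal T}K-K_t\big|\big]\le C\epsilon.\tag{6}$$
Pairs outside $\mathcal T\times\mathcal T$ contribute at most $e^{-cd}$. We split the remaining pairs in two.

*Pairs with $\lambda_{\min}(I+\Xi)\ge\delta^2/10$.* Taylor expansion of $a-\log(1+a)$ at the two eigenvalues of $\Xi$ gives
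$$|K-K_t|\le Cn\|\Xi\|_F^3e^{Cn\|\Xi\|_F^2}.$$
With $w=d\|\Xi\|_F^2$, we have $K_{t_0}\ge e^{c_0w/8}$. Therefore
$$(1+|\xi^\top\xi'|)|K-K_t|\le C\epsilon(w^{3/2}+w^2)e^{C\epsilon w}\le C\epsilon K_{t_0}.$$
By Lemma A.4, these pairs contribute $O(\epsilon)$.

*Pairs with $\lambda_{\min}(I+\Xi)<\delta^2/10$.* By Lemma A.1 and (2), the diagonal entries of $\Xi$ are at most $\delta^2/10+o(1)$ in absolute value. Hence $|\Xi_{12}|\ge1-\delta^2/5-o(1)$, and $\xi'$ lies within $\delta\sqrt d$ of $\xi$ or $-\xi$. Again by Lemma A.1 and (2), these pairs have probability at most $e^{-H'd+o(d)}$.

On these pairs $\det(I+\Xi)\ge1/(2S)$, so
$$K\le e^{Cn}(2S)^{n/2}\le e^{\alpha d/2+o(d)}.$$
Since $\alpha/2<H'$, their contribution is exponentially small. This is the only step that uses the value of the threshold, and it proves (6). ∎

**Lemma A.6.** Let $\bar J=E_{G'}J$. For $p\ge1$,
$$(E_{G'}J^p)^{1/p}\le e^{C\epsilon(p-1)}\bar J.$$

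*Proof.* As a function of one row $w$ of $G'$, $J$ is proportional to $X=w^\top Dw$. Here $D=\Sigma^{1/2}\Pi\Sigma^{1/2}$ for an orthogonal projector $\Pi$ of corank $n$. Thus $\|D\|\le C$ and $EX=\operatorname{tr}D/d\ge1/2$. The Gaussian logarithmic Sobolev inequality gives
$$\operatorname{Ent}(X^p)\le\frac2dE|\nabla X^{p/2}|^2\le\frac{Cp^2}dEX^{p-1}\le\frac{C'p^2}dEX^p.$$
Tensorization over the rows gives $\operatorname{Ent}(J^p)\le C\epsilon p^2EJ^p$. Equivalently, $p^{-1}\log EJ^p$ has derivative at most $C\epsilon$. Integrate from $1$ to $p$. ∎

### A.4 The upper bound

Lemma A.6 gives $\operatorname{Var}_{G'}J\le C\epsilon\bar J^2$. Together with Lemma A.5, this yields
$$E_{G'}[JL_0]\ge\bar J\,E_{G'}L_0-C\sqrt\epsilon\,\bar J\ge c\bar J.$$
By (3), $qL_0$ is a subprobability density in $z$. Since $z(\lambda)$ is injective for almost every $G$, a change of variables gives
$$\int_{|\lambda|\le2R\sqrt r}E\big[1\{g\text{ regular}\}\,q\bar J\big]d\lambda\le C.\tag{7}$$

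Next take $p=\log d$ in Lemma A.6, and recall that $\epsilon\log d\le\alpha$. For a large constant $C_1$,
$$E_{G'}\big[J^21\{J>C_1\bar J\}\big]\le C\bar J^2/d^2.$$
On $\mathcal G$, let $\mathcal B'$ be the part of $\mathcal B$ where $J\le C_1\bar J$.

In each integral below, change variables to $\lambda$ and bound $1_{\mathcal G}$ by $1\{g\text{ regular}\}$. Then average over $G'$, using Lemmas A.5 and A.6 and Cauchy–Schwarz, and apply (7). This gives
$$\begin{aligned}E1_{\mathcal G}\int_{\mathcal B}q&\le C,&\qquad E1_{\mathcal G}\int_{\mathcal B}q|L_1|&\le C\sqrt\epsilon,\\E1_{\mathcal G}\int_{\mathcal B'}qL_0^2&\le C,&E1_{\mathcal G}\int_{\mathcal B\setminus\mathcal B'}qL_0&\le C/d.\end{aligned}\tag{8}$$
In particular, $\Delta(G)=P(x\notin\mathcal T\text{ or }Z\notin\mathcal B'\mid G)$ satisfies $E[1_{\mathcal G}\Delta]\le C/d$.

Fix $G\in\mathcal G$, a task $f\in\mathcal F$, and a unit vector $a\in\ker G$. The function $F(z)=f((GG^\top)^{-1/2}z)$ is 2-Lipschitz, and $E|\zeta|^2=\epsilon$. Put $F_0=F-EF(Z)$, so that $|F_0|\le2$. Since $x$ is centered and isotropic,
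$$E[f(Wx)\,a^\top x]=E[F_0(Z)(a^\top x-c_a)]+O(\sqrt\epsilon).$$

We have $|a^\top x-c_a|\le C\sqrt d$. Restricting the last expectation to $\{x\in\mathcal T,\ Z\in\mathcal B'\}$ therefore costs at most $C\sqrt d\,\Delta$. By (3), what remains is
$$\int_{\mathcal B'}F_0\,q\,\big(a^\top L_1+(a^\top m-c_a)L_0\big)dz.$$
Cauchy–Schwarz and Lemma A.3 bound this uniformly in $f$ and $a$:
$$\operatorname{bias}(W)\le C\sqrt\epsilon+C\sqrt d\,\Delta+2\int_{\mathcal B}q|L_1|+C\sqrt\epsilon\Big(\int_{\mathcal B}q\int_{\mathcal B'}qL_0^2\Big)^{1/2}.$$
Take expectations and use (8). On $\mathcal G^c$, use $\operatorname{bias}(W)\le1$ and Lemma A.2. This proves $E\operatorname{bias}(W)\le C\sqrt\epsilon$. ∎

### A.5 The lower bound

Let $\psi:\mathbb R\to[-1,1]$ be smooth and nonconstant, with $0\le\psi'\le1/3$ and $\psi'$ supported in $[-1,1]$. Then $f(z)=\psi((|z|^2-r)/\sqrt r)$ belongs to $\mathcal F$. Put $a=\mathbf 1/\sqrt d$ and $V=(|x|^2-d)/\sqrt d$, so that $E[V\,a^\top x]=Ex_1^3$.

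By rotation invariance, $|Wx|^2=\Theta|x|^2$ with $\Theta\sim\operatorname{Beta}(r/2,(d-r)/2)$ independent of $x$. Also $E[Qx\mid x,\Theta]=(1-\Theta)x$. Let $Y=(d\Theta-r)/\sqrt r$, which converges in law to $\mathcal N(0,2)$. Taylor expansion gives
$$\begin{aligned}E[f(Wx)\,a^\top Qx]&=E\big[\psi\big(Y+V\Theta/\sqrt\epsilon\big)(1-\Theta)\,a^\top x\big]\\&=\epsilon^{-1/2}E[\psi'(Y)\Theta(1-\Theta)]\,Ex_1^3+O(\epsilon)\\&=(c+o(1))\sqrt\epsilon\,Ex_1^3+O(\epsilon).\end{aligned}$$
The absolute value of the left side is at most $E\operatorname{bias}(W)$. ∎

## Appendix B. Proof of Theorem 3.2

Fix $H<H''<\alpha/2$, and now let $\mathcal T=\{x:\mu(\{x\})\ge e^{-H''d}\}$. This set has at most $e^{H''d}$ points, and $\mu(\mathcal T^c)\le e^{-cd}$. Let $t(x,x')$ be the Hamming distance. Define $\mathcal X$ as the set of $x\in\mathcal T$ such that
$$|W(x-x')|\ge\min\{2,\ t(x,x')/\log^2d\}\qquad\text{for all }x'\in\mathcal T.\tag{9}$$

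For a fixed unit vector $a$, the standard lower tail bound for the beta distribution is
$$P(|Wa|^2\le sr/d)\le(es)^{r/2}.$$
Also $|x-x'|^2\ge c\,t(x,x')$. Fix $x\in\mathcal T$ and consider two ranges of $t=t(x,x')$.

- There are $e^{o(r)}$ points $x'$ with $1\le t\le d/\log^3d$. The square of the right side of (9) is at most $2t/\log^2d$. So each of these points violates (9) with probability at most $(C/\log d)^{r/2}$.
- Each point with $t>d/\log^3d$ violates (9) with probability at most $(C\log^4d/d)^{r/2}$. There are at most $e^{H''d}\le d^{(1-c)r/2}$ such points.

The total probability is at most $e^{-r}$. Hence $E\mu(\mathcal X^c)\le e^{-cr}$.

For $\phi$ as in the theorem, (9) gives $|\phi(x)-\phi(x')|\le|Wx-Wx'|$ on $\mathcal X$. Extend $Wx\mapsto\phi(x)$ to a 1-Lipschitz function on $\mathbb R^r$ by McShane's theorem, and clip it to $[-1,1]$. This is the required $f$.

Finally, take $a=\mathbf 1/\sqrt d$ and $\phi(x)=\tanh(d^{1/4}a^\top x)$. Exchangeability and the central limit theorem give $E[\phi(x)x]=(\sqrt{2/\pi}+o(1))a$. Replacing $\phi(x)$ by $f(Wx)$ changes this vector by at most $2\mu(\mathcal X^c)^{1/2}$. Since $E|Qa|\ge E|Qa|^2=1-r/d$, the bound on the bias follows. ∎

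## Appendix C. Proofs of Theorems 3.3 and 3.4

**Theorem 3.3(a).** Condition on $W$ and the tasks. The matrices
$$S_j=\tfrac12(a_jb_j^\top+b_ja_j^\top)-h^jh^{j\top}$$
are independent and centered. We have $Ea_ja_j^\top\preceq2I$ and $E|a_j-h^j|^2\le2d/N$. By the bounded differences inequality, $|a_j-h^j|$ has subgaussian norm $O(\sqrt{d/N})$. The same statements hold for $b_j$.

It follows that $\|ES_j^2\|\le Cd/N$. For $N\le d$, use $ES_j^2\preceq E|b_j|^2\,Ea_ja_j^\top$. For $N>d$, use $E\|S_j\|^2\le Cd/N$. The subgaussian bound also gives
$$\big(E\max_j\|S_j\|^2\big)^{1/2}\le C\big(\sqrt{d/N}+d/N\big)\log(2k).$$
For independent centered symmetric $d\times d$ matrices, [17] states that
$$E\Big\|\sum_jS_j\Big\|\le C\sqrt{\log d}\,\Big\|\sum_jES_j^2\Big\|^{1/2}+C\log d\,\big(E\max_j\|S_j\|^2\big)^{1/2}.$$
We may assume $kN\ge d$, since the theorem is otherwise trivial. Then $\eta=\|\hat M-M\|$ satisfies $E\eta\le C\sqrt{d/(kN)}\log^2(kd)$.

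Suppose that the tasks are $\kappa$-diverse and $\eta\le\kappa/2r$. The diagonal matrix $\hat\Lambda$ of the top $r$ eigenvalues of $\hat M$ then satisfies $\hat\Lambda\succeq(\kappa/2r)I$. Write
$$Q\hat U=(QM^{1/2})(M^{1/2}\hat U\hat\Lambda^{-1})+Q(\hat M-M)\hat U\hat\Lambda^{-1}.$$
Here
$$\|QM^{1/2}\|_F^2=\frac1k\sum_j|Qh^j|^2\le\operatorname{bias}(W)^2,\qquad\|M^{1/2}\hat U\hat\Lambda^{-1}\|^2\le\|\hat\Lambda^{-1}+\eta\hat\Lambda^{-2}\|\le\frac{4r}\kappa.$$
Therefore
$$\operatorname{err}(\hat U)\le2\operatorname{bias}(W)/\sqrt\kappa+2r\eta/\kappa.$$
This also holds when $\eta>\kappa/2r$, because the right side then exceeds $1$. Take expectations and apply Theorem 3.1. ∎

**Theorem 3.3(b).** Draw independent uniform representations $W_1,\dots,W_T$, and let $W=W_\tau$ for an independent uniform index $\tau$. Consider the $Tr$ functions $\tanh(w^\top x)$, where $w$ runs over the rows of all $T$ matrices. Repeat them equally often, and use labels in $\{\pm1\}$.

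The functions coming from $W$ are already valid tasks. With probability $1-o(1)$, all entries of the $W_t$ are at most $d^{-1/3}$ in absolute value. On this event, Theorem 3.2 replaces each of the other functions by a valid task that agrees with it on $\mathcal X(W)$. Off this event, replace them by zero.

For a row $w$ of $W$, Taylor expansion in $x_i$ gives
$$E[x_i\tanh(w^\top x)]=c_ww_i+O(w_i^2),\qquad c_w=E\tanh'(w^\top x)\ge c.$$
The squared errors, summed over all rows and coordinates, have expectation $O(r/d)=o(1)$. Hence $WMW^\top\succeq cI/(Tr)$ with probability $1-o(1)$.

If $kN\le e^{c'r}$ for small $c'$, all sampled inputs lie in $\mathcal X(W)$ with probability $1-o(1)$. The data can then be coupled to equal the data from the unmodified functions. Given $W_1,\dots,W_T$, the latter data are independent of $\tau$. Thus
$$1-E\operatorname{err}(\tilde U)^2=\frac1rE\|W_\tau\tilde U\|_F^2\le\frac1TE\Big\|\sum_tW_t^\top W_t\Big\|+o(1)=\frac1T+o(1).$$
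The last step uses $\|W_sW_t^\top\|\to0$ in probability for $s\ne t$, which holds because $r=o(d)$. ∎

**Theorem 3.4.** The parameter $\theta=\hat U^\top W^\top\theta^*$ is feasible. By isotropy, its excess risk is at most $L|(I-\hat U\hat U^\top)W^\top\theta^*|$. The average over $\theta^*$ is at most
$$L\|(I-\hat U\hat U^\top)W^\top\|_F/\sqrt r=L\operatorname{err}(\hat U).\qquad∎$$
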